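# Gaussian Toeplitz perturbations versus general Gaussian perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

If a real $n\times n$ matrix is perturbed by a standard Gaussian matrix, then its smallest singular value falls below $y$ with a probability $O(n^{1/2}y)$, and the exponent $1/2$ cannot be decreased. We prove that perturbations preserving Toeplitz structure do strictly better. For every real Toeplitz matrix, of any norm, perturbed by a real nonsymmetric standard Gaussian Toeplitz matrix, this probability is $O(n^{1/2-c}y)$. Here $c$ is a positive absolute constant, which we do not compute. In particular a real Gaussian Toeplitz matrix tends to be better conditioned than a general Gaussian matrix by a power of $n$. The estimate extends to Hankel matrices and bounds the pivot blocks in Gaussian elimination with no pivoting applied to perturbed Toeplitz inputs. Our main tool is a decay estimate for Loewner-like matrices under random diagonal updating.

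**2000 Math. Subject Classification:** 15A52, 15A12, 65F05, 65F35

**Key Words:** Random Toeplitz matrices, Condition numbers, Smoothed analysis, Loewner matrices, Gaussian elimination

## 1 Conditioning under Toeplitz perturbations

Write $F_W(y)$ for the probability that the smallest singular value of a random matrix $W$ is at most $y$. Pan, Qian and Zheng [PQZ09] support Gaussian elimination with no pivoting (hereafter *GENP*) by means of the bound

$$F_{M+\sigma A}(y)\le 2.35\,n^{1/2}y/\sigma \tag{1.1}$$

from [SST06, Theorem 3.3]. Here $M$ is any real $n\times n$ matrix and $A$ has independent standard Gaussian entries. The order $n^{1/2}$ is attained for $M=0$ [E88]. Such randomization destroys Toeplitz structure, however, and [PQZ09, Section 7] points out that no counterpart of (1.1) was available for random Toeplitz and Hankel matrices.

The subsequent estimates in [PQ13] for the inverse of a Gaussian Toeplitz matrix rely on unproved assumptions about two of its corner entries. The paper [M26] treats fixed bandwidth. The papers [BDJ06] and [SV11] study limiting spectral distributions rather than the smallest singular value. The tests in [PQZ09] and [PQ13] were interpreted as showing that random Toeplitz matrices are conditioned somewhat worse than, or about as well as, general random matrices.

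Does one have to pay for using $2n-1$ random parameters instead of $n^2$? We show that for Toeplitz inputs one gains. Call $T=(t_{i-j})_{i,j=0}^{n-1}$ a *standard Gaussian Toeplitz matrix* if $t_{1-n},\dots,t_{n-1}$ are independent real standard Gaussian variables.

**Theorem 1.1.** *There are absolute constants $c>0$ and $C$ with the following property. If $M$ is any real $n\times n$ Toeplitz matrix, $T$ is a standard Gaussian Toeplitz matrix, $\sigma>0$, and $y\ge0$, then*

$$F_{M+\sigma T}(y)\le C\,n^{1/2-c}\,y/\sigma .$$

By reversing the order of the columns we obtain the same result for Hankel matrices. For $M=0$ the theorem implies that $\operatorname{cond}T\le n^{1-c/2}$ with a probability tending to one, whereas $\operatorname{cond}A$ has order $n$ [E88]. Our proof yields only a very small $c$, and we do not determine the optimal exponent. The theorem concerns additive Gaussian perturbations of Toeplitz inputs. It covers neither symmetric Toeplitz perturbations nor random multipliers.

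The gain comes from displacement structure. In the Fourier basis the perturbation is diagonal, whereas the inverse of a Hankel matrix is a Loewner-like matrix. Because of this structure a null vector can be multiplied by a linear fractional function and still satisfy almost all of its equations. This prevents random null vectors from being spread evenly at any scale, and every scale contributes a constant factor to the gain. Multifractal Fourier transforms of the eigenvectors of random Hankel matrices have been observed numerically in [BG21].

We use several known ideas:

- Averaging over a single diagonal entry goes back to [W81] and [AM93], and averaging over two entries to [M96]. In [SV11] such averaging is applied to symmetric Toeplitz matrices in the Fourier basis.
- In [S09] decay is deduced from fluctuations in the case of band matrices.
- Low-rank approximation of separated blocks is customary in superfast Toeplitz solvers [MRT05].
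- Our Lemma 4.1 is a Gaussian variant of the Ahlfors–Shimizu form of Nevanlinna's first main theorem [H64, Chapter 1].

The paper is organized as follows. Section 2 contains definitions and auxiliary results. In Section 3 we prove the decay estimate for diagonal entries distributed uniformly on the Riemann sphere. Section 4 extends it to complex Gaussian entries and Section 5 to real Hankel matrices. We deduce Theorem 1.1 in Section 6 and apply it to condition numbers and GENP in Section 7.

## 2 Definitions and basic facts

### 2.1 General and Loewner-like matrices

Hereafter $C$ and $c$ denote positive absolute constants, which can vary from line to line. $\|K\|$ is the 2-norm of a matrix $K$, and $|K|_{\max}$ is the largest modulus of its entries. $K_W$ is its principal submatrix on an index set $W$. $K^T$ is the transpose, with no conjugation.

A complex symmetric matrix $K$ is *Loewner-like* with distinct knots $\omega_x$ if

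$$(\omega_x-\omega_y)K_{xy}=\det(Y_x,Y_y)\quad\text{for all }x,y \tag{2.1}$$

and some vectors $Y_x\in\mathbb C^2$. Its diagonal entries are arbitrary. We measure distances between indices by the distances between their knots.

**Lemma 2.1.** *Let the indices of a Loewner-like matrix $K$ form a set of diameter at most $\ell_2$. Partition it into groups $W_i$ of diameters at most $\ell_0\le \ell_2$, lying at mutual distances at least $\ell_1$. Then there are indices $r_i\in W_i$ and vectors $u_i$, supported on $W_i$, such that $\|u_i\|_\infty=u_i(r_i)=1$ and*

$$|K-K_0-U\widehat KU^T|_{\max}\le C|K|_{\max}\sqrt{\ell_0\ell_2}/\ell_1 .$$

*Here $K_0=\operatorname{diag}(K_{W_i})_i$, $U=(u_i)_i$, $\widehat K_{ii}=0$, and $\widehat K_{ij}=K_{r_ir_j}$ for $i\ne j$. In particular $\widehat K$ is Loewner-like with the knots $\omega_{r_i}$.*

*Proof.* Write $B=|K|_{\max}$. We can assume that $K$ is not diagonal. Choose a pair $a,b$ maximizing $|\det(Y_a,Y_b)|$. Apply to all vectors $Y_x$ a matrix of determinant one that makes $Y_a$ and $Y_b$ orthogonal and of equal lengths. Then $\|Y_x\|^2\le2B\ell_2$ for all $x$.

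Let $r_i$ maximize $\|Y_x\|$ on $W_i$. For $x\in W_i$ write $Y_x=u_i(x)Y_{r_i}+Y'_x$ where $Y'_x\perp Y_{r_i}$. Then $|u_i(x)|\le1$ and

$$\|Y'_x\|^2\le\|Y_x'\|\,\|Y_{r_i}\|=|\det(Y_{r_i},Y_x)|\le B\ell_0 .$$

(If $Y_{r_i}=0$, let $u_i$ be a coordinate vector.) For $x\in W_i$, $y\in W_j$, and $i\neq j$ it follows that

$$\det(Y_x,Y_y)=u_i(x)u_j(y)\det(Y_{r_i},Y_{r_j})+O(B\sqrt{\ell_0\ell_2}).$$

Divide by $\omega_x-\omega_y$ and note that $(\omega_{r_i}-\omega_{r_j})/(\omega_x-\omega_y)=1+O(\ell_0/\ell_1)$. ☐

### 2.2 Diagonal updating

For a symmetric matrix $K$ and a diagonal matrix $\Delta$ write

$$K[\Delta]=(I+K\Delta)^{-1}K=K-K\Delta K[\Delta].$$

This is $(K^{-1}+\Delta)^{-1}$ if $K$ is nonsingular. One readily verifies that

$$K[\Delta][\Delta']=K[\Delta+\Delta'],\qquad (I+K\Delta)^{-1}=I-K[\Delta]\Delta,\qquad dK[\Delta]=-K[\Delta]\,d\Delta\,K[\Delta].$$

If $\Delta$ is supported on $W$, then $K[\Delta]_W=K_W[\Delta_W]$. If also $o\notin W$ and $k=(K_{xo})_{x\in W}$, then

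$$(K[\Delta]_{xo})_{x\in W}=(I+K_W\Delta_W)^{-1}k,\qquad K[\Delta]_{oo}=K_{oo}-k^T\Delta_W(I+K_W\Delta_W)^{-1}k. \tag{2.2}$$

**Lemma 2.2.** *a) If $K$ is Loewner-like, then so is $K[\Delta]$, with the same knots.*

*b) Let $\widetilde K=K_0+U\widehat KU^T$, $A=(I+K_0\Delta)^{-1}U$, and $\Xi=U^T\Delta A$. Then*

$$\widetilde K[\Delta]=K_0[\Delta]+A\,\widehat K[\Xi]\,A^T\quad\text{and}\quad d\Xi=A^T\,d\Delta\,A .$$

*c) Let $\theta=1+\|K[\Delta]\|\,\|\Delta\|$ and $2\theta\|\Delta\|\,\|K-\widetilde K\|\le1$. Then $\widetilde K[\Delta]$ is defined and $\|K[\Delta]-\widetilde K[\Delta]\|\le2\theta^2\|K-\widetilde K\|$.*

*Proof.* For $\Omega=\operatorname{diag}(\omega_x)$ we have

$$\Omega K[\Delta]-K[\Delta]\Omega=(I+K\Delta)^{-1}(\Omega K-K\Omega)(I+\Delta K)^{-1}.$$

Equation (2.1) says that $\Omega K-K\Omega=ab^T-ba^T$ for two vectors $a$ and $b$, and so part a) follows. Next observe that

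$$K[\Delta]-\widetilde K[\Delta]=(I+K\Delta)^{-1}(K-\widetilde K)(I+\Delta\widetilde K)^{-1}.$$

Together with the Neumann series this gives part c). To obtain the first equation of part b), apply the same identity to the pair $\widetilde K,K_0$ and substitute $(I+\widetilde K\Delta)A=U(I+\widehat K\Xi)$. The second equation follows by differentiation. ☐

### 2.3 Random variables

A *complex Gaussian* variable has the density $\pi^{-1}\exp(-|d-\mu|^2)$. Its mean $\mu$ can be arbitrary, and the variable is *standard* if $\mu=0$. The *spherical law* $\nu$ has the density $\pi^{-1}(1+|s|^2)^{-2}$.

Suppose the law of a random variable is at least $p\lambda$ for a probability law $\lambda$. Then we can generate the variable by first tossing a coin with success probability $p$, so that the variable has the law $\lambda$ given success. We refer to this standard device as *splitting*.

**Lemma 2.3.** *Let $f:\mathbb R^j\to\mathbb R^j$, $j\le2$, be a rational map of bounded degree and let $Q\subset\mathbb R^j$ be a box. Then the set where $f\in Q$ and $|\det f'|\ge J$ has Lebesgue measure at most $C\operatorname{vol}(Q)/J$.*

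*Proof.* By Bézout's theorem every point has a bounded number of preimages at which $\det f'\neq0$. Apply the area formula. ☐

**Lemma 2.4.** *Let $G=K[\Delta]$ where $K$ is symmetric and $\Delta$ has independent complex Gaussian diagonal entries. Then $\mathbb P\{|G_{xy}|>t\}\le C/t$ for all $x$, $y$, and $t\ge1$.*

*Proof.* As a function of $\Delta_{xx}$, the entry $G_{xx}$ vanishes or equals $1/(\Delta_{xx}+\beta)$. Hence $\mathbb P\{|G_{xx}|>t\}\le t^{-2}$. For $y\ne x$ we have $\partial G_{xx}/\partial\Delta_{yy}=-G_{xy}^2$. Apply Lemma 2.3 to $\operatorname{Re}G_{xx}$ as a function of the real or the imaginary part of $\Delta_{yy}$. Obtain $\mathbb P\{|G_{xx}|\le t,\ |G_{xy}|>t\}\le Ct/t^2$. ☐

### 2.4 Asymptotic conventions

Theorems 4.1 and 5.1 state that $\mathbb P\{|g|\ge m^{-c}\}\le Cm^{-c}$ for a certain matrix entry $g$ and a size parameter $m$. We prove them by contradiction. If no pair $(c,C)$ works, then try the pairs $(1/j,j)$. We obtain a sequence of instances with $m\to\infty$ and

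$$\mathbb P\{|g|\ge\rho\}\ge\rho,\qquad \rho=m^{-o(1)}. \tag{2.3}$$

By decreasing $\rho$ we ensure that $\rho\le1/\ln m$. Along this sequence we assume that $m$ is large and use the following conventions.

- $a\lesssim b$ means $a\le\rho^{-C}b$.
- A quantity is *negligible* if it is $O(m^{-c})$. It remains negligible after multiplication by $\rho^{-C}$.
- A sample of $O(m)$ complex Gaussian variables is *moderate* if all of them lie within $\ln m$ of their means. This fails with a negligible probability.

## 3 Loewner-like matrices under spherical updating

For a diagonal matrix $\Xi=\operatorname{diag}(\xi_u)$ and $x\ne y$, let $\Xi^{xy}$ be obtained by replacing $\xi_x$ and $\xi_y$ with zeros. Define the *coupling* of $x$ and $y$ by

$$w_{xy}=\frac{|R_{xy}|^2}{(1+\|R\|^2)^2}\le1,\qquad R=K[\Xi^{xy}]_{\{x,y\}} . \tag{3.1}$$

**Theorem 3.1.** *Divide an arc of the unit circle, of length at most $\pi$, into $L$ equal arcs. Let $K$ be a Loewner-like matrix indexed by $S\subset\{1,\dots,L\}$ whose knot $\omega_x$ lies in the $x$th arc. Let the $\xi_x$ be independent with the law $\nu$. Then*

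$$\sum_{x\ne y}\mathbb E\,w_{xy}\le CL^{2-c}.$$

*Proof.* Assume that $|S|\ge2$. By perturbing the vectors $Y_x$ and applying Fatou's lemma we can also assume that $K_{xy}\ne0$ for $x\ne y$. Then $Y_x\ne0$, and the off-diagonal entries of the updated matrices below are almost surely nonzero.

*Step 1. A measure on null vectors.* For $q\in\mathbb C^S$ write $\Phi_u(q)=((Kq)_u,q_u)\in\mathbb C^2$, with Euclidean length $|\Phi_u|$. Consider the equations

$$q_u+\xi_u(Kq)_u=0. \tag{3.2}$$

The equations for all $u\ne x$ almost surely define $q$ up to scaling. Let $P_x$ be the law of this point of the projective space.

The equations for all $u\neq x,y$ define a two-dimensional space $\Pi_{xy}$. It has the coordinates $q_x,q_y$, and the matrix $R$ of (3.1) maps them to $(Kq)_x,(Kq)_y$. Since $R$ is symmetric, the linear maps $\Phi_x$ and $\Phi_y$ on $\Pi_{xy}$ have the determinants $-R_{xy}$ and $R_{xy}$.

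Under $P_x$, given $\xi_u$ for $u\ne x,y$, the direction of $\Phi_y(q)$ is uniform. Hence $q$ has the density $|R_{xy}|^2|\Phi_y|^{-4}$ with respect to the uniform law $dq$ of the unit vector $(q_x,q_y)$. For a nonnegative function $h$ such that $h(\lambda q)=|\lambda|^4h(q)$ we obtain

$$\mu(h):=\int\frac{h}{|\Phi_x|^4}\,dP_x=\mathbb E\int_{\Pi_{xy}}\frac{|R_{xy}|^2\,h}{|\Phi_x|^4|\Phi_y|^4}\,dq. \tag{3.3}$$

The right-hand side is symmetric in $x$ and $y$. Therefore $\mu$ does not depend on $x$, and the laws $P_x$ are mutually absolutely continuous. Under these laws $q$ almost surely defines all values $\xi_u$ via (3.2), and consequently all planes $\Pi_{xy}$. Furthermore (3.3) implies that

$$\mu(|\Phi_x|^4)=1,\qquad \mu(|\Phi_x|^2|\Phi_y|^2)\ge\mathbb E\,w_{xy}. \tag{3.4}$$

*Step 2. Reduction to a single scale.* Write $r=7/2$ and $\theta=4/r>1$. For an interval $\mathcal I$ of integers write $Z_{\mathcal I}=\sum_{x\in\mathcal I\cap S}|\Phi_x|^r$. Suppose an interval $\mathcal J$ is divided into 64 equal intervals $\mathcal I$, its *children*. We are going to prove that

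$$\frac1{64}\sum_{\mathcal I}\mu\big((Z_{\mathcal I}/|\mathcal I|)^\theta\big)\ge(1+c)\,\mu\big((Z_{\mathcal J}/|\mathcal J|)^\theta\big). \tag{3.5}$$

This implies the theorem. Indeed choose $j$ such that $L\le L'=64^j<64L$. Apply (3.5) recursively, starting from $\{1,\dots,L'\}$ and ending at single indices. Hölder's inequality and the first equation of (3.4) give

$$\mu\Big(\big(\tfrac1{L'}\textstyle\sum_x|\Phi_x|^2\big)^2\Big)\le\mu\Big(\big(\tfrac1{L'}\sum_x|\Phi_x|^r\big)^\theta\Big)\le(1+c)^{-j}.$$

It remains to apply the inequality in (3.4).

To prove (3.5), assume that $\mathcal J$ meets $S$. Define the seminorms $N=Z_{\mathcal J}^{1/r}$ and $N_{\mathcal I}=(64Z_{\mathcal I})^{1/r}$. Call a vector $q$ *flat* if $1/2\le N_{\mathcal I}(q)/N(q)\le2$ for all children. Let $Q$ be the probability law on the projective space defined by

$$Q(\mathcal E)=\mu(1_{\mathcal E}Z_{\mathcal J}^\theta)/\mu(Z_{\mathcal J}^\theta).$$

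The 64 numbers $64Z_{\mathcal I}/Z_{\mathcal J}$ have the mean one. By strict convexity their $\theta$th powers have a mean at least one, and at least $1+c$ unless $q$ is flat. So it suffices to bound $\eta=Q\{q\text{ is not flat}\}$ from below by a positive absolute constant.

*Step 3. Flat vectors tend to lie in balanced planes.* Sample $q$ from $Q$. Then sample three indices $x,y,z\in\mathcal J\cap S$ independently, with the probabilities $|\Phi_u|^r/Z_{\mathcal J}$. Condition on $x\ne y$ and on $\xi_u$ for $u\neq x,y$. By (3.3) the conditional density of $q$ on $\Pi_{xy}$ is proportional to

$$|\Phi_x|^{r-4}|\Phi_y|^{r-4}Z_{\mathcal J}^{\theta-2}=|\Phi_x|^{-1/2}|\Phi_y|^{-1/2}N^{-3}.$$

This function is homogeneous of degree $-4$. Hence it defines the same law on the projective line whichever Hermitian norm we use to define $dq$. Choose a Hermitian norm that is within a factor of two from the norm $N$ on $\Pi_{xy}$.

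Scale the maps $\Phi_x$ and $\Phi_y$ to operator norm one. On the unit sphere $|\Phi_x|^{-1/2}|\Phi_y|^{-1/2}\ge1$. The integral of this function is at most two, because $|\Phi_x(q)|\ge|\langle q,e\rangle|$ for a unit vector $e$, similarly for $\Phi_y$, and $\int|\langle q,e\rangle|^{-1}dq=2$. Therefore the conditional law of $q$ is at least $c\,dq$.

Call the plane *balanced* if $1/4\le N_{\mathcal I}/N\le4$ for all its nonzero vectors and all children. An unbalanced plane contains a vector $q_0$ such that $N(q_0)=1$ and no vector with $N(q-q_0)\le1/30$ is flat. Indeed, if some ratio $N_{\mathcal I}/N$ exceeds four, let $q_0$ maximize it. Otherwise all ratios are at most four, and we choose $q_0$ such that $N_{\mathcal I}(q_0)<1/4$ for some child. In both cases the triangle inequality gives the claim. Consequently

$$\mathbb P\{x\ne y,\ \Pi_{xy}\text{ is not balanced}\}\le C\eta, \tag{3.6}$$

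and the same holds for $\Pi_{xz}$.

*Step 4. Two planes cannot both be balanced.* Let $y$, $x$, and $z$ lie in the first, the second, and the last child, respectively. Given a flat $q$, this happens with a probability at least $(2^{-r}/64)^3$. We show that then $\Pi_{xy}$ or $\Pi_{xz}$ is unbalanced. Together with (3.6) this yields $c(1-\eta)\le C\eta$ and completes the proof.

By (3.2) the map $\Phi_z$ has rank at most one on $\Pi_{xy}$. Choose a nonzero $v\in\Pi_{xy}$ such that $\Phi_z(v)=0$. Write

$$s=\sum_{u\ne z}\frac{v_uY_u}{\omega_u-\omega_z},\qquad f_u=\frac{\omega_u-\omega_y}{\omega_u-\omega_z}\quad(u\neq z).$$

Since $v_z=(Kv)_z=0$, we have $\det(Y_z,s)=0$. So $s=\beta Y_z$ for a scalar $\beta$. For $u\ne z$ equation (2.1) gives

$$\sum_{t\ne z}K_{ut}(f_t-f_u)v_t=\frac{\omega_z-\omega_y}{\omega_u-\omega_z}\det(Y_u,s)=(\omega_z-\omega_y)\beta K_{uz}.$$

Define $v'_u=f_uv_u$ for $u\ne z$ and $v'_z=-(\omega_z-\omega_y)\beta$. Then

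$$\Phi_u(v')=f_u\Phi_u(v)\quad\text{for all }u\ne z.$$

Since $f_y=0$, the vector $v'$ satisfies (3.2) also for $u=y$. Hence $v'\in\Pi_{xz}$. It is nonzero because $f_x\Phi_x(v)\ne0$.

We have $|f_u|\le\pi/124<1/32$ on the first child and $|f_u|>32$ on the last child. Recall that $\Phi_z(v)=0$. Therefore the ratio $N_{\rm last}/N_{\rm first}$ is at least $32^2$ times greater at $v'$ than at $v$. On a balanced plane, however, this ratio stays between $1/16$ and $16$. ☐

## 4 Loewner-like matrices under Gaussian updating

The Gaussian law has no spherical component, because its tails are too light. Next we show that a function which is sensitive to many Gaussian variables nearly has such a component.

**Lemma 4.1.** *Let $\zeta$ be a rational function of independent standard complex Gaussian variables $d_1,\dots,d_k$, linear fractional or constant in each of them. Write $\zeta_y^\sharp=|\partial\zeta/\partial d_y|/(1+|\zeta|^2)$. Suppose that $0<\theta,\varepsilon<1$,*

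$$\frac1k\sum_y\mathbb P\{\zeta^\sharp_y\ge\theta\}\ge\theta,\qquad\text{and}\qquad \sqrt k\ge C\theta^{-4}\ln(4/\varepsilon)$$

*for a sufficiently large absolute constant $C$. Then the law of $\zeta$ is at least $c\theta^{12}\nu$ outside a set of $\nu$-measure at most $\varepsilon$.*

*Proof.* Let $\chi$ be the chordal distance, $\chi(\zeta,s)^2=|\zeta-s|^2/((1+|\zeta|^2)(1+|s|^2))$, and write $h_s=\ln\chi(\zeta,s)^2$. We have $\int\chi(\zeta,s)^{-1}d\nu(s)=2$. So $\mathbb E\chi(\zeta,s)^{-1}\le2/\varepsilon$ outside a set of $\nu$-measure $\varepsilon$. Fix $s$ outside this set. Then $(\mathbb Eh_s^2)^{1/2}\le C\ln(4/\varepsilon)$, and the Cauchy–Schwarz inequality gives

$$\frac1k\sum_y\mathbb E\big[(|d_y|^2-1)h_s\big]\ge-\frac{C\ln(4/\varepsilon)}{\sqrt k}\ge-\frac{\theta^4}8 . \tag{4.1}$$

Fix all variables except $d=d_y$, and let $\mathbb E_y$ denote the conditional expectation. If $\zeta$ is not constant, then

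$$\zeta_y^\sharp=\frac{\kappa}{\kappa^2+|d-b|^2},\qquad h_s=\ln\frac{|d-d_*|^2}{\kappa^2+|d-b|^2}+\text{const}$$

for some $\kappa>0$ and $b$, where $\zeta(d_*)=s$. (Omit the numerator if $d_*=\infty$.) We have $\partial\bar\partial e^{-|d|^2}=(|d|^2-1)e^{-|d|^2}$. Integration by parts therefore yields

$$\mathbb E_y\big[(|d|^2-1)h_s\big]=e_y-\bar e_y,\qquad e_y=e^{-|d_*|^2},\quad \bar e_y=\mathbb E_y(\zeta_y^\sharp)^2 .$$

The conditional density of $\zeta$ at $s$, with respect to $\nu$, is

$$p_y=e_y/\zeta^\sharp_y(d_*)^2\ge e_y(\kappa^2+|d_*-b|^2).$$

Set $e_y=p_y=0$ if $d_*=\infty$. Set $e_y=\bar e_y=p_y=0$ if $\zeta$ is constant.

The number $\bar e_y$ is the average of $e^{-|d|^2}$ under the probability density $(\zeta^\sharp_y)^2/\pi$, for which $|d-b|$ has the mean $\pi\kappa/2$. Hence $e_y-\bar e_y\le|d_*-b|+\pi\kappa/2$. Since also $e_y-\bar e_y\le e_y$, we obtain

$$e_y-\bar e_y\le(4p_y)^{1/3}. \tag{4.2}$$

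Let $q_y$ be the conditional probability that $\zeta^\sharp_y\ge\theta$. On average over $y$ we have $q_y\ge\theta/2$ with a probability at least $\theta/2$. In this case $\bar e_y\ge\theta^3/2$. Also $\kappa\ge\theta^2/2$, because $\zeta_y^\sharp\ge\theta$ implies $|d-b|^2\le\kappa/\theta$. So in this case

$$e_y-\bar e_y\le4p_y/\theta^4-\theta^3/2. \tag{4.3}$$

Write $p(s)=\frac1k\sum_y\mathbb Ep_y$. The law of $\zeta$ is at least $p\,\nu$. Combine (4.1)–(4.3) with Jensen's inequality and obtain $(4p)^{1/3}+4p/\theta^4\ge\theta^4/8$. Hence $p(s)\ge c\theta^{12}$. ☐

**Theorem 4.1.** *Let $K_*$ be an $m\times m$ Loewner-like matrix with the knots $\omega_x=\exp((\varphi+hx)\sqrt{-1})$, where $\varphi$ is real and $0<hm\le\pi$. Let $D$ be a diagonal matrix with independent complex Gaussian entries and write $G(D)=K_*[D]$. Then for independent uniformly sampled indices $x$ and $y$ we have*

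$$\mathbb P\{|G(D)_{xy}|\ge m^{-c}\}\le Cm^{-c}.$$

*Proof.* Assume (2.3) for $g=G(D)_{xy}$. Write $L=\lfloor m^{1/100}\rfloor$ and $k=\lceil\rho^{-60}\rceil$.

*Step 1. Windows.* Drop fewer than $L$ indices and divide the rest into $L$ equal segments. In the $i$th segment choose at random a window $W_i$ of $k$ consecutive indices, at least $m/L^2$ indices away from the ends of the segment. A uniform index of a uniformly chosen window is uniform in $\{1,\dots,m\}$ up to a negligible total variation distance. So we can fix the windows in such a way that at least $\rho L^2/4$ ordered pairs $i\ne j$ are *heavy*. This means that

$$\mathbb P\{|G(D)_{xo}|\ge\rho\}\ge\rho/4\quad\text{for uniform }x\in W_i,\ o\in W_j .$$

Let $K$ be the principal submatrix of $G(D)$ on the union of the windows. Call $D$ *regular* if it is moderate and $|K|_{\max}\le L^3$. By Lemma 2.4 this fails with a negligible probability. Apply Lemma 2.1 to $K$ and obtain $\widetilde K=K_0+U\widehat KU^T$. For regular $D$ we have

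$$\|K-\widetilde K\|\le Lk\cdot CL^3\sqrt{km}\,L^2/m\le L^{-40}. \tag{4.4}$$

Now resample the entries of $D$ in the windows. Let $\Delta_i$ be the change on $W_i$ and write

$$a_i=(I+K_{W_i}\Delta_i)^{-1}u_i,\qquad \xi_i=u_i^T\Delta_ia_i,\qquad\Xi=\operatorname{diag}(\xi_i).$$

Given $D$, the variables $\xi_i$ are independent. Call $i$ *rich* if the conditional law of $\xi_i$ is at least $\rho^{C_0}\nu$ outside a set of $\nu$-measure $L^{-2}$. This is a property of $D$. The absolute constant $C_0$ is determined in the next step.

*Step 2. Heavy pairs are often rich.* Fix a heavy pair $i,j$ and sample $x\in W_i$ and $o\in W_j$. Let $\mathcal C$ be the event that $G=G(D)$ satisfies

$$|G_{xo}|\ge\rho,\qquad |G_{xx}|,\,|G_{oo}|\le\rho^{-2},\qquad |G_{W_i\cup W_j}|_{\max}\le k^3 .$$

Lemma 2.4 gives $\mathbb P(\mathcal C)\ge\rho/5$. Let $q_i$ be the conditional probability of $\mathcal C$ given $o$ and the entries of $D$ outside $W_i$. Define $q_j$ similarly, given $x$ and the entries outside $W_j$. We have $\mathbb P(\mathcal C\cap\{q_i<\rho/20\})\le\rho/20$, and likewise for $q_j$. So with a probability at least $\rho/20$ the event $\mathcal C$ holds, $D$ is regular, and $q_i,q_j\ge\rho/20$. Let us prove that then $i$ is rich. By symmetry so is $j$.

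Write $\kappa=\widehat K_{ij}u_j(o)$. By (4.4) the vector $(K_{yo})_{y\in W_i}$ differs negligibly from $\kappa u_i$, and $\rho/2\le|\kappa|\le k^3$. Resample only the window $W_i$, obtain a matrix $G'$, and sample a new index $y\in W_i$. With a probability at least $\rho/40$ the new sample is moderate and satisfies $\mathcal C$ for the pair $y,o$. In this case $\|(I+K_{W_i}\Delta_i)^{-1}\|\lesssim1$, and (2.2) gives, up to negligible errors,

$$G'_{yo}=\kappa a_i(y),\qquad G'_{oo}=K_{oo}-\kappa^2\xi_i .$$

For $\zeta=\kappa^2\xi_i$ it follows that $|\zeta|\le3\rho^{-2}$. By Lemma 2.2b the derivative of $\zeta$ in the $y$th entry is $(\kappa a_i(y))^2$, whose modulus is at least $\rho^2/4$.

Thus Lemma 4.1 applies to $\zeta$, as a function of the centered new entries, for $\theta=\rho^7$ and $\varepsilon=L^{-3}$. Scaling by $\kappa^{-2}$ changes the density of $\nu$ by factors between $\rho^{C}$ and $\rho^{-C}$. So $i$ is rich for a suitable $C_0$.

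*Step 3. Contradiction with Theorem 3.1.* Let $\mathcal B_{ij}$ be the set of regular samples $D$ such that $i$ and $j$ are rich, $|G_{W_i\cup W_j}|_{\max}\le k^3$, and $|G_{xo}|\ge\rho$ for some $x\in W_i$ and $o\in W_j$. We have proved that $\mathbb P(\mathcal B_{ij})\ge\rho/20$ for heavy pairs.

Let $D^{ij}$ be obtained from $D$ by resampling all windows except $W_i$ and $W_j$. Given their common entries, $D$ and $D^{ij}$ are independent and identically distributed. So both lie in $\mathcal B_{ij}$ with a probability at least $(\rho/20)^2$.

In this case apply (4.4) and Lemma 2.2b,c. On $W_i\cup W_j$ the matrix $G(D^{ij})$ differs negligibly from $K_0+U\widehat K[\Xi^{ij}]U^T$. By inspecting the entries indexed by $r_i$ and $r_j$ we see that $R=\widehat K[\Xi^{ij}]_{\{i,j\}}$ has norm $\lesssim1$. Since $\|u_i\|_\infty=\|u_j\|_\infty=1$, we also have $|R_{ij}|\ge\rho/2$. Therefore the couplings (3.1) of $\widehat K$ satisfy

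$$\sum_{i\ne j}\mathbb E\big[w_{ij}\,1\{i\text{ and }j\text{ are rich}\}\big]\gtrsim L^2. \tag{4.5}$$

Given $D$, apply splitting independently to all rich windows, with the success probability $p=\rho^{C_0}/2$. Given success, the law of $\xi_i$ is within $L^{-2}$ of $\nu$ in total variation. Let $S$ be the set of successes.

Condition on $D$, on $S$, and on $\xi_i$ for $i\notin S$. Absorb the latter values into $\widehat K$ by Lemma 2.2a. The joint law of the remaining $\xi_i$ is within $1/L$ of the product of spherical laws. Hence Theorem 3.1 gives

$$\mathbb E\sum_{i\ne j,\ i,j\in S}w_{ij}\le CL^{2-c}+L.$$

The coupling $w_{ij}$ does not depend on $\xi_i$ and $\xi_j$. So the left-hand side equals $p^2$ times the sum in (4.5), and we arrive at a contradiction. ☐

## 5 The inverse of a real Gaussian Hankel matrix

### 5.1 The Fourier basis

Assume that $\sigma=1$ and $n\ge2$. Reverse the columns of $M+T$ and obtain a Hankel matrix $H=(h_{i+j})_{i,j=0}^{n-1}$. Write $N=2n$ and append an independent standard Gaussian variable $h_{N-1}$. For $x=1,\dots,N$ define

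$$\omega_x=\exp\big(\pi(2x-1)\sqrt{-1}/N\big),\qquad \bar x=N+1-x,\qquad d_x=N^{-1/2}\sum_{j=0}^{N-1}h_j\omega_x^{-j}.$$

Then $\omega_{\bar x}=\overline{\omega_x}$ and $d_{\bar x}=\overline{d_x}$. The variables $d_1,\dots,d_n$ are independent and complex Gaussian, and $M$ affects only their means.

Write $V=N^{-1/2}(\omega_x^j)_{x=1,\,j=0}^{N,\ n-1}$ and $D=\operatorname{diag}(d_x)$. The matrix $V$ has orthonormal columns, and

$$B:=N^{-1/2}H=V^TDV.$$

Write $G=G(D)=VB^{-1}V^T$. Then $G(D+\Delta)=G(D)[\Delta]$ and $G_{\bar x\bar y}=\overline{G_{xy}}$.

The inverse of a nonsingular Hankel matrix is a Bezoutian (see [HR84]). That is, for two polynomials $a$ and $b$ we have

$$(s-t)\sum_{i,j}(B^{-1})_{ij}s^it^j=a(s)b(t)-b(s)a(t).$$

Therefore $G$ is Loewner-like with the knots $\omega_x$.

For $x\le n$ let $R_x$ be the real $2\times n$ matrix whose rows are the real and imaginary parts of the $x$th row of $\sqrt2V$. Then

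$$\sum_{x\le n}R_x^TR_x=I,\qquad B=\sum_{x\le n}R_x^T\Lambda(d_x)R_x,\qquad \Lambda(d)=\begin{pmatrix}\operatorname{Re}d&-\operatorname{Im}d\\-\operatorname{Im}d&-\operatorname{Re}d\end{pmatrix}.$$

For real $z$ write $g_{xy}(z)=R_x(B-zI)^{-1}R_y^T$ and $g_x=g_{xx}$. We have

$$\|g_{xy}(0)\|=|G_{xy}|+|G_{x\bar y}|,\qquad \operatorname{tr}g_x(0)=2G_{x\bar x}.$$

**Lemma 5.1.** *Let $z$ be real, let $x\ne y$ be at most $n$, and let $a,b,t\ge1$ and $0<\varepsilon\le1/2$. Then at the point $z$ we have*

*a) $\mathbb P\{\|g_x\|>t\}\le(C/t)\big(\varepsilon+1/t+\mathbb P\{|\operatorname{tr}g_x|\ge\varepsilon\}^{1/2}\big)$,*

*b) $\mathbb P\{\|g_x\|\le a,\ \|g_{xy}\|^2\ge t\}\le Ca/t$,*

*c) $\mathbb P\{\|g_x\|\le a,\ \|g_y\|\le b,\ \|g_{xy}\|^2\ge t\}\le Cab/t^2$ if $t\ge5ab$.*

*In particular $\mathbb P\{|G_{uv}|>t\}\le C/t$ for all $u,v\le N$.*

*Proof.* a) The rational function $\det g_x$ is positive where $B-zI$ is positive definite, and so it is almost surely nonzero. Fix all variables except $d_x$. The Sherman–Morrison–Woodbury formula gives $g_x^{-1}=\gamma I+\Lambda(d_x+\beta)$ for a real $\gamma$ and a complex $\beta$. This matrix has the eigenvalues $\gamma\pm s$ where $s=|d_x+\beta|$.

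The density $f(s)$ is the integral of a Gaussian density over a circle of radius $s$. Hence $f(s)\le\min\{2s,C\}$ and $|f'|\le C$, uniformly in $\beta$. So the conditional probability that $\|g_x\|>t$ is at most $(2/t)(f(|\gamma|)+C/t)$.

If $|\gamma|\le2\varepsilon$, then $f(|\gamma|)\le4\varepsilon$. Otherwise, for $|\gamma|<s\le|\gamma|+1$, we have

$$|\operatorname{tr}g_x|=\frac{2|\gamma|}{s^2-\gamma^2}\ge\frac{2|\gamma|}{2|\gamma|+1}\ge\varepsilon .$$

Furthermore $f(|\gamma|)^2\le C\int_{|\gamma|}^{|\gamma|+1}f$, because $f$ and $f'$ are bounded. Average over the other variables and apply Jensen's inequality.

b) The differential of $g_x$ in $d_y$ is $\delta\mapsto-g_{xy}\Lambda(\delta)g_{xy}^T$. So the length of the gradient of the $i$th diagonal entry of $g_x$ is the squared length of the $i$th row of $g_{xy}$. If $\|g_{xy}\|^2\ge t$, then some diagonal entry has a derivative of modulus at least $t/3$ in $\operatorname{Re}d_y$ or $\operatorname{Im}d_y$. Apply Lemma 2.3 for $j=1$.

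c) Likewise some diagonal entry of $g_y$ has a derivative of modulus at least $t/3$ in $\operatorname{Re}d_x$ or $\operatorname{Im}d_x$. The derivatives of $g_x$ in $d_x$ and of $g_y$ in $d_y$ are bounded by $a^2$ and $b^2$. The two selected entries, as functions of the two selected real variables, therefore have a Jacobian of modulus at least $t^2/9-a^2b^2\ge t^2/18$. Apply Lemma 2.3 for $j=2$.

The last claim follows from part a) and from part b) with $a$ and $t$ replaced by $t$ and $t^2$. ☐

### 5.2 Most entries of the inverse are small

Theorem 4.1 does not apply to $G$ directly, because $d_x$ and $d_{\bar x}$ are dependent. On a short arc, however, the conjugate variables act through a single scalar.

**Theorem 5.1.** *For independent uniformly sampled indices $x\le n$ and $o\le N$ we have $\mathbb P\{|G_{xo}|\ge n^{-c}\}\le Cn^{-c}$, uniformly in the real Toeplitz matrix $M$.*

*Proof.* Assume (2.3) with the size parameter $n$. Divide $\{1,\dots,n\}$ into sets $X$ of $m=\lfloor n^{1/100}\rfloor$ consecutive indices and drop the remainder. Only a fraction $O(\rho^2)$ of the pairs $(X,o)$ have two of the four groups $X,\bar X,\{o\},\{\bar o\}$ at a distance below $\rho^2$. So we can fix another pair $(X,o)$ such that $\mathbb P\{|G_{xo}|\ge\rho\}\ge\rho/2$ for uniform $x\in X$.

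*Step 1. A rank-one pattern.* Generate $D$ from a sample $D^0$ by resampling the entries in $X$ together with their conjugates. Let $\Delta=D-D^0$, and let $K$ be the principal submatrix of $G(D^0)$ on the four groups. Up to a negligible probability both samples are moderate, and both inverses have entries at most $m^3$ on these groups. Then Lemmas 2.1 and 2.2b,c give

$$G(D)=K_0[\Delta]+A\widehat K[\Xi]A^T+O(m^{15}n^{-1/2})$$

on the four groups. The matrix $A$ has four columns, each supported on its own group.

The $X$-block of $K_0[\Delta]$ is $K_X[\Delta_X]$. Given $D^0$, Theorem 4.1 applies to this block. With the constant $c$ of that theorem write $\varepsilon=m^{-c}+n^{-1/4}$ and $k=\lfloor\varepsilon^{-1/50}\rfloor$. Let $\Sigma$ be a random subset of $X$ of cardinality $k$. Up to a negligible probability all off-diagonal entries of $K_X[\Delta_X]$ on $\Sigma$ have moduli at most $\varepsilon$. Then there are scalars $a_x$, $b_w$, and $\alpha$ such that

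$$G_{xw}=a_xb_w+O(\varepsilon)\quad\text{for }x\in\Sigma,\ w\in\Sigma\cup\bar\Sigma\cup\{o,\bar o\},\ w\ne x, \tag{5.1}$$

and $b_y=\alpha a_y$ for $y\in\Sigma$.

Write $v_x=G_{xo}$. Call $x\in\Sigma$ *tame* if $|v_x|\le\rho^{-5}$, $|G_{xx}|\le\rho^{-5}$, and $|d_x-\mathbb Ed_x|^2\le5\ln(1/\rho)$. Call it *good* if it is tame and $|v_x|\ge\rho$. Let $\mathcal A$ be the set of moderate samples $D$ with the following properties:

1. Relationship (5.1) holds.
2. At least $\rho k/8$ indices of $\Sigma$ are good, and at most $\rho^3k$ are not tame.
3. $|G_{oo}|\le\rho^{-5}$, and $|G_{xy}|\le\rho^{-5}$ for all but at most $\rho^3k^2$ pairs $x,y\in\Sigma$.
4. All entries of $G$ on $\Sigma\cup\bar\Sigma\cup\{o,\bar o\}$ have moduli at most $k^3$.

With a probability at least $\rho/4$ there are at least $\rho k/4$ indices $x\in\Sigma$ such that $|v_x|\ge\rho$. By Lemma 5.1 and Markov's inequality, the upper bounds in properties 2–4 fail with a probability $O(\rho^2)$. So we can fix $\Sigma$ such that $\mathbb P(\mathcal A)\ge\rho/8$.

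Let $D\in\mathcal A$. Rescale (5.1) so that $b_o=1$. Then $a_x=v_x+O(\varepsilon)$. By using two good indices we obtain $|b_w|\le k^4$ and $|\alpha|\le k^5$. For a good index $x_0$, the equation $G_{x_0\bar y}=\overline{G_{y\bar x_0}}$ implies that $b_{\bar y}=\beta\overline{v_y}+O(k^5\varepsilon)$ where $\beta=\overline{b_{\bar x_0}}/a_{x_0}$. Write $\gamma=b_{\bar o}$. For $x,y\in\Sigma$ we obtain, with errors at most $k^{-30}$,

$$G_{xy}=\alpha v_xv_y\ \ (x\ne y),\qquad G_{x\bar y}=\beta v_x\overline{v_y},\qquad G_{x\bar o}=\gamma v_x. \tag{5.2}$$

By property 3, two distinct good indices satisfy $|G_{xy}|\le\rho^{-5}$. Hence $|\alpha|\lesssim1$. Consequently $\kappa_x:=G_{xx}-\alpha v_x^2$ satisfies $|\kappa_x|\lesssim1$ for all good $x$.

*Step 2. The pattern does not survive resampling.* Obtain $D'$ from $D$ by resampling the entries in $\Sigma$ together with their conjugates. Both samples lie in $\mathcal A$ with a probability at least $\mathbb P(\mathcal A)^2$. So we can fix $D\in\mathcal A$ such that $\mathbb P\{D'\in\mathcal A\mid D\}\ge\rho/8$.

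By (5.2) the principal submatrix of $G(D)$ on $\Sigma\cup\bar\Sigma\cup\{o\}$ is within $k^{-28}$ in norm of $K_0+U\widehat KU^T$. Here $K_0$ is diagonal with the entries $\kappa_x$, $\overline{\kappa_x}$, and $0$. The three columns of $U$ are $(v_x)$ on $\Sigma$, $(\overline{v_x})$ on $\bar\Sigma$, and the coordinate vector at $o$. Finally

$$\widehat K=\begin{pmatrix}\alpha&\beta&1\\ \beta&\bar\alpha&\bar\gamma\\ 1&\bar\gamma&G_{oo}\end{pmatrix}.$$

Write $\delta_x=d'_x-d_x$ and

$$\xi=\sum_{x\in\Sigma}\frac{v_x^2\delta_x}{1+\kappa_x\delta_x},\qquad \Gamma(\xi)=\widehat K[\operatorname{diag}(\xi,\bar\xi,0)],\qquad f(\xi)=\Gamma(\xi)_{33}.$$

The function $f$ is rational of bounded degree in $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$, and $\partial f/\partial\xi=-\Gamma_{13}^2$. If $D'\in\mathcal A$, then Lemma 2.2b,c gives, up to negligible errors,

$$G(D')_{oo}=f(\xi),\qquad G(D')_{xo}=\frac{v_x}{1+\kappa_x\delta_x}\,\Gamma(\xi)_{13}.$$

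Suppose that $|\delta_x|\le2\ln n$ and $|1+\kappa_x\delta_x|<\rho^5$. This requires $|\kappa_x|\ge1/(4\ln n)$, and so it has a probability at most $16\rho^8$. Except with a probability $16\rho^5$, it occurs for at most $\rho^3k$ indices. Then some index that is good for $D'$ is tame for $D$ and satisfies $|1+\kappa_x\delta_x|\ge\rho^5$. We conclude that

$$\mathbb P\big\{|f(\xi)|\le2\rho^{-5},\ \ |\partial f/\partial\xi|\ge\rho^{22}/4\ \big|\ D\big\}\ge\rho/16. \tag{5.3}$$

On the other hand, $\xi$ is a sum of independent terms. For a good $x$, the $x$th term takes the value $w$ at $\delta_x=w/(v_x^2-\kappa_xw)$. Therefore it has a density $\gtrsim1$ on a square of side $\rho^C$ centered at the origin.

Apply splitting to the good terms, with the uniform law on this square. Up to a negligible probability there are $j\gtrsim k$ successes. The sum of $j$ independent variables uniform on an interval of length $s$ has a density at most $C/(s\sqrt j)$. So, given the coins and the other terms, $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$ are independent and have densities $\lesssim k^{-1/2}$.

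In the event (5.3), one of the four real partial derivatives of $f$ has modulus $\gtrsim1$. Lemma 2.3 bounds the probability of this event by $\rho^{-C}k^{-1/2}$. This is negligible, which contradicts (5.3). ☐

**Corollary 5.1.** *There is an absolute constant $c>0$ such that for $\varepsilon=n^{-c}$ and independent uniform $x,y\le n$ we have*

$$\mathbb P\{\|g_{xy}(0)\|\ge\varepsilon\}\le C\varepsilon,\qquad \mathbb P\{|\operatorname{tr}g_x(0)|\ge\varepsilon\}\le C\varepsilon^2 .$$

*Proof.* Theorem 5.1 gives $\mathbb P\{\|g_{xy}(0)\|\ge\varepsilon^4\}\le C\varepsilon^4$ for a sufficiently small $c$. This implies the first bound.

Write $t_x=|\operatorname{Im}\omega_x|\,|G_{x\bar x}|$. The Plücker relation for $Y_x,Y_{\bar x},Y_y,Y_{\bar y}$ and equation (2.1) give

$$t_xt_y\le|G_{xy}|^2+|G_{x\bar y}|^2\le\|g_{xy}(0)\|^2 .$$

Given $D$, the variables $t_x$ and $t_y$ are independent and identically distributed. Hence $\mathbb P\{t_x\ge\varepsilon^4\}^2\le\mathbb P\{t_xt_y\ge\varepsilon^8\}\le C\varepsilon^4$. Finally $|\operatorname{Im}\omega_x|<2\varepsilon^3$ only for a fraction $O(\varepsilon^3)$ of the indices. ☐

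## 6 The smallest singular value

In this section $x$ and $y$ are independent and uniform in $\{1,\dots,n\}$, and $n$ is large. We take $\varepsilon$ from Corollary 5.1, where we can assume that $c\le1$. Write

$$S_x(z)=\sum_{u\le n}\|g_{xu}(z)\|^2,\qquad \eta=\varepsilon^{1/20}.$$

**Lemma 6.1.** *a) $\mathbb P\{S_x(z)>2a^2n\ln n\}\le C/a$ for all real $z$ and $1\le a\le n$.*

*b) $\mathbb P\{S_x(0)>2\eta n\}\le C\eta$.*

*c) $\mathbb P\{\|g_x(z)\|>t\}\le(C/t)(\eta^{1/16}+1/t)$ for $t\ge1$ and real $z$ such that $|z|\le\eta^{-1/8}/n$.*

*Proof.* Define $Z_y=\|g_{xy}\|^2$ if $y\ne x$ and $\|g_x\|\le a$. Otherwise define $Z_y=0$. By Lemma 5.1a we have $S_x\le a^2+\sum_uZ_u$ except with a probability $C/a$.

a) Lemma 5.1b gives $\mathbb P\{\max_uZ_u>a^2n\}\le C/a$ and $\mathbb E\min\{Z_y,a^2n\}\le Ca\ln n$. Apply Markov's inequality.

b) Let $z=0$ and $a=\varepsilon^{-1/8}$. Lemma 5.1a, Corollary 5.1, and Jensen's inequality give

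$$\mathbb P\{\|g_y\|>t\}\le(C/t)(\varepsilon+1/t).$$

Discard the event $\max_u\|g_u\|>n^2$, which has a probability $O(1/n)$. Let $b_y$ be the least power of two that is at least $\max\{1,\|g_y\|\}$. It takes $O(\ln n)$ values $b$. Divide $\mathbb EZ_y$ into three parts.

- If $Z_y\ge5a^2b_y$, then Lemma 5.1c bounds the contribution of each value $b$ by $Cab/(5a^2b)$. The total is at most $C\varepsilon^{1/8}\ln n$.
- If $Z_y<5a^2b_y$ and $b_y\le\varepsilon^{-1/2}$, then Corollary 5.1 bounds the contribution by $\varepsilon^2+Ca^2\varepsilon^{1/2}\le C\varepsilon^{1/4}$.
- If $Z_y<5a^2b_y$ and $b_y>\varepsilon^{-1/2}$, then the contribution is at most $5a^2\sum_bb\,\mathbb P\{\|g_y\|>b/2\}\le Ca^2(\varepsilon\ln n+\varepsilon^{1/2})\le C\varepsilon^{1/4}$.

Now Markov's inequality gives part b).

c) The resolvent identity gives $g_x(z)-g_x(0)=z\sum_ug_{xu}(z)g_{ux}(0)$. Hence

$$|\operatorname{tr}g_x(z)-\operatorname{tr}g_x(0)|\le2|z|\sqrt{S_x(z)S_x(0)} .$$

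Apply part a) for $a=\eta^{-1/8}$ and part b). Except with a probability $C\eta^{1/8}$, the right-hand side is at most $4\eta^{1/4}\sqrt{\ln n}$. Combine this with Corollary 5.1 and obtain $\mathbb P\{|\operatorname{tr}g_x(z)|\ge\eta^{1/8}\}\le C\eta^{1/8}$. It remains to apply Lemma 5.1a and Jensen's inequality. ☐

*Proof of Theorem 1.1.* By scaling assume that $\sigma=1$. Let $\lambda_j$ and $e_j$ be the eigenvalues and orthonormal eigenvectors of the real symmetric matrix $B$. Then

$$\operatorname{tr}g_u(z)=\sum_j\frac{\|R_ue_j\|^2}{\lambda_j-z},\qquad\sum_{u\le n}\|R_ue_j\|^2=1 .$$

Near a simple real pole with a residue of modulus $w$, a real rational function exceeds $t$ in modulus on a set of length $(2w+o(1))/t$ as $t\to\infty$. Sum these lengths over $u$ and over the poles in an interval $(-s,s)$. Fatou's lemma and Fubini's theorem yield

$$2\,\mathbb E\,\#\{j:|\lambda_j|<s\}\le\liminf_{t\to\infty}\ n\int_{-s}^st\,\mathbb P\{\|g_x(z)\|>t/2\}\,dz. \tag{6.1}$$

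For $s\le\eta^{-1/8}/n$, Lemma 6.1c bounds the right-hand side by $Cn\eta^{1/16}s$. For larger $s$ we have $n\eta^{1/16}s\ge1$. Hence $F_B(s)\le Cn\eta^{1/16}s$ for all $s$. The matrices $M+T$ and $\sqrt{2n}\,B$ have the same singular values, and $\eta$ is a fixed negative power of $n$. This proves the theorem for large $n$.

For bounded $n\ge2$ combine (6.1) with the bound $\mathbb P\{\|g_x\|>t\}\le C/t$ of Lemma 5.1a and increase $C$. The case $n=1$ is immediate. ☐

## 7 Condition numbers and Gaussian elimination with no pivoting

Let $c\le1/2$ be a constant for which Theorem 1.1 holds. Write $W^{(k)}$ for the $k\times k$ leading block of a matrix $W$.

**Corollary 7.1.** *Let $W=M+\sigma T$ where $M$ is a real $n\times n$ Toeplitz matrix, $T$ is a standard Gaussian Toeplitz matrix, and $\sigma>0$. Let $0<\delta<1/2$.*

*a) With a probability at least $1-2\delta$ we have*

$$\operatorname{cond}W\le\frac{Cn^{1/2-c}}{\delta}\Big(\frac{\|M\|}\sigma+\sqrt{2n\ln(n/\delta)}\Big).$$

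*In particular, if $\|M\|\le\sigma\sqrt n$, then $\operatorname{cond}W\le n^{1-c/2}$ with a probability tending to one as $n\to\infty$.*

*b) With a probability at least $1-\delta$ we have*

$$N_-:=\max_{k\le n}\|(W^{(k)})^{-1}\|\le\frac{Cn^{3/2-c}}{\sigma\delta}.$$

*Proof.* a) Apply the representation of Section 5.1 for $M=0$. It gives $\|T\|\le\sqrt{2n}\max_x|d_x|$, and $\mathbb P\{\max_x|d_x|^2>\ln(n/\delta)\}\le\delta$. Combine this bound with Theorem 1.1.

b) Every block $W^{(k)}$ satisfies the assumptions of Theorem 1.1. Sum the $n$ probability bounds. ☐

By [PQZ09, Theorem 6.1], every pivot block in GENP and in its recursive block versions has a condition number at most $(1+N_-\|W\|)N_-\|W\|$. So Corollary 7.1 bounds all these condition numbers by a polynomial in $n$, $\|M\|/\sigma$, and $1/\delta$. The perturbed matrix remains exactly Toeplitz, and the superfast versions of the elimination still apply to it.

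**Remark 7.1.** Theorem 1.1 is uniform in $M$, and so it also holds where $M$ is any random real Toeplitz matrix independent of $T$. For example, it covers Toeplitz matrices whose $2n-1$ entries are jointly Gaussian, with arbitrary means and a covariance matrix at least $\sigma^2I$.

**Remark 7.2.** Corollary 7.1a does not conflict with [PQZ09, Tables 9.1 and 9.2]. Those tests use uniform entries. They also measure the condition numbers of general matrices in the 2-norm but those of Toeplitz matrices in the 1-norm. The norm $\|T\|_1$ has order $n$, whereas $\|T\|=O(\sqrt{n\ln n})$ with a probability tending to one.
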